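# CONSTANT MULTIPLIERS, SECOND-ORDER CONDITIONS AND DUALITY FOR GENERIC PERTURBATIONS OF DC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a program whose objective and constraints are differences of convex functions on $\mathbb R^n$, perturbed by a linear term in the objective and by shifts of the right-hand sides. For almost every perturbation, each directional Kuhn-Tucker point satisfies a linear independence condition and has exactly one multiplier that serves all directions. This multiplier is strictly complementary, and the point is a local minimizer if and only if an augmented Lagrangian grows quadratically there. If there is at most one equality constraint then, for almost every perturbation, all local minimizers are directional Kuhn-Tucker points and, under a coercivity assumption, the augmented Lagrangian dual attains the optimal value. The genericity theorem of Spingarn and Rockafellar is thus extended to DC programs, without smoothness, semialgebraicity or a constraint qualification. The main tool is an area inequality for differences of subdifferentials. For every $\alpha<1$, generic constancy of the multipliers can fail when a $C^{1,\alpha}$ function is added to the objective.

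2020 *Mathematics Subject Classification.* Primary: 90C26; Secondary: 90C31, 90C46, 49J52.

*Key words and phrases.* Directional Kuhn-Tucker point, DC function, genericity, strict complementarity, augmented Lagrangian.

## 1. Introduction

The Lagrange multipliers of a quasidifferentiable program may depend on the chosen supergradients (see [5]) or, in the formulation of Dinh and Tuan [4], on the direction. Dinh and Tuan showed that their directional Kuhn-Tucker condition is necessary at regular points, gave a problem with no constant multiplier, and obtained sufficiency and duality under invexity. This raises the question whether nonconstant multipliers, and the need for such assumptions, are typical of nonsmooth problems or exceptional.

For smooth programs with inequality constraints, Spingarn and Rockafellar [19] showed that degeneracy is exceptional. If the objective is $C^2$ and the constraints are $C^n$, then after almost every linear and right-hand side perturbation all local minimizers satisfy linear independence, strict complementarity and the second-order sufficient condition. Scholtes and Stöhr [18] treated smooth programs with complementarity constraints. The closest nonsmooth theory known to us is that of Drusvyatskiy, Ioffe and Lewis [6], who assume semialgebraic data and a $C^2$ constraint mapping; see also [1], [12]. These works rest on versions of Sard's theorem. For linear perturbations of convex and lower-$C^2$ functions, generic nondegeneracy is due to Drusvyatskiy and Lewis [7].

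Our purpose is to answer the question for DC programs, that is, programs whose data are differences of convex functions. Such functions may have dense sets of convex and concave kinks, and Sard's theorem is false for them [20]. We show that for almost every perturbation the dependence of the multipliers on the direction disappears at *every* directional Kuhn-Tucker point, whether or not it is a minimizer. At those which are minimizers we obtain second-order growth and differentiability with respect to the parameters. In place of Sard's theorem we use an area inequality (Lemma 2.3), which builds on work in convex geometry [8], [10], [15].

The problem is formulated at the end of this section. Section 2 deals with constancy and uniqueness of the multipliers. Section 3 contains the optimality conditions and examples showing the limits of the results. Duality and sensitivity are treated in Section 4.

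Let $f,g_1,\dots,g_m$ be differences of finite convex functions on $\mathbb R^n$. Let $0\le m_0\le m$ and
$$K=\{u\in\mathbb R^m \mid u_i\le 0\ (i\le m_0),\ u_i=0\ (i>m_0)\}.$$
For $w=(v,b)\in\mathbb R^n\times\mathbb R^m$, Problem $(\mathrm P_w)$ is
$$\min\ f_v(x):=f(x)-\langle v,x\rangle \tag{1.1}$$
subject to
$$g(x)-b\in K. \tag{1.2}$$
At a feasible point $x$ we put $I=\{i\mid g_i(x)=b_i\}$ and $g_I=(g_i)_{i\in I}$. The Lagrangian is $L=f_v+\langle\lambda,g-b\rangle$, and $u'(x,r)$ denotes a directional derivative.

We fix a *control function* $\varphi$, meaning that $\varphi-\frac12|\cdot|^2$, $\varphi\pm f$ and all $\varphi\pm g_i$ are convex. The sum of $\frac12|\cdot|^2$ and the convex components of the data is one. Put
$$U(x)=(\partial\varphi(x)-\partial\varphi(x))^\perp ,$$
the $\mathcal U$-space of $\varphi$ in the sense of [14]. Lebesgue outer measure is denoted by vol. A *rational ball* is a closed ball with rational centre and radius.

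## 2. Directional Kuhn-Tucker points of $(\mathrm P_w)$

**Definition 2.1.** Let $x$ be feasible. Call $\lambda\in\mathbb R^m$ *admissible* if $\lambda_i\ge0$ for $i\le m_0$ and $\lambda_i=0$ for $i\notin I$. Following [4], $x$ is a *directional Kuhn-Tucker point* if to each $r\in\mathbb R^n$ there corresponds an admissible $\lambda$ with $L'(x,r)\ge0$. An admissible $\lambda$ that serves all $r$ is a *constant multiplier*.

Equivalently, $x$ is a directional Kuhn-Tucker point if
$$g_i'(x,r)\le0\ (i\in I,\ i\le m_0),\quad g_i'(x,r)=0\ (i>m_0)\quad\Longrightarrow\quad f_v'(x,r)\ge0. \tag{2.1}$$

**Definition 2.2.** A feasible point $x$ is *nondegenerate* if $g_I'(x,\cdot)$ maps $U(x)$ onto $\mathbb R^I$.

This is a DC counterpart of the linear independence kink qualification of Griewank and Walther [11]. Property (iii) below corresponds to their strict normal growth.

**Theorem 2.1.** *For almost every $w$, Problem $(\mathrm P_w)$ has at most countably many directional Kuhn-Tucker points, and each such point $x$ has the following properties:*

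(i) *$x$ is nondegenerate;*

(ii) *there is exactly one constant multiplier $\lambda$, and $\lambda_i\ne0$ for all $i\in I$;*

(iii) *for this multiplier, $L'(x,r)=0$ if $r\in U(x)$ and $L'(x,r)>0$ otherwise.*

The proof uses four lemmas.

**Lemma 2.1.** *Let $u$ be one of $f,g_1,\dots,g_m$. Then*
$$u'(x,r+e)=u'(x,r)+u'(x,e)\qquad(r\in\mathbb R^n,\ e\in U(x)).$$
*In particular $u'(x,\cdot)$ is linear on $U(x)$. Moreover,*
$$u(\xi+e)-u(\xi)=u'(x,e)+o(|e|)\quad\text{as }\xi\to x,\ e\to0,\ e\in U(x).$$

*Proof.* The subdifferentials of the convex functions $\varphi\pm u$ at $x$ add up to $2\partial\varphi(x)$. Hence all elements of either one have the same restriction to $U(x)$. This gives the first formula for $\varphi\pm u$. The second follows for $\varphi\pm u$ from the subgradient inequalities at $\xi$ and $\xi+e$ and upper semicontinuity of the subdifferential. Subtraction gives both formulas for $u$. □

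**Lemma 2.2.** *Let $x$ be nondegenerate.*

(i) *There is $\kappa$ such that, for all $\xi$ near $x$ and $c$ near $b_I$, some $\xi'$ satisfies $g_I(\xi')=c$ and $|\xi'-\xi|\le\kappa|g_I(\xi)-c|$.*

(ii) *If $x$ is a directional Kuhn-Tucker point, it has exactly one constant multiplier.*

*Proof.* Let $H:\mathbb R^I\to U(x)$ be a linear right inverse of $g_I'(x,\cdot)$.

(i) By Lemma 2.1, $t\mapsto t-g_I(\xi+Ht)+c$ has Lipschitz constant $1/2$ on a fixed neighbourhood of $0$ when $\xi$ is near $x$. It therefore has a fixed point with $|t|\le2|g_I(\xi)-c|$. Take $\xi'=\xi+Ht$.

(ii) Define $\lambda$ by $\langle\lambda_I,t\rangle=-f_v'(x,Ht)$ and $\lambda_i=0$ for $i\notin I$. Applying (2.1) to the negatives of the columns of $H$ with indices $i\le m_0$ shows that $\lambda$ is admissible. For any $r$, the direction $\tilde r=r-Hg_I'(x,r)$ satisfies $g_I'(x,\tilde r)=0$. Hence
$$0\le f_v'(x,\tilde r)=L'(x,r).$$
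For any constant multiplier, $L'(x,\cdot)$ is linear and nonnegative on $U(x)$, so it vanishes there. This determines $\lambda$. □

We turn to the area inequality. Let $\Phi,p,q$ be finite convex functions on $\mathbb R^N$ such that
$$\Phi-\tfrac12|\cdot|^2,\quad \Phi-p,\quad \Phi-q\quad\text{are convex}. \tag{2.2}$$
The Monge-Ampère measure $M(A)=\operatorname{vol}\partial\Phi(A)$ is the image of Lebesgue measure under $\nabla\Phi^*$ and is finite on bounded sets. Consider the closed set
$$G(p,q)=\{(z,w)\mid w\in\partial p(z)-\partial q(z)\},$$
and write $\pi(z,w)=w$. For a Borel set $S\subset G(p,q)$ put $S_z=\{w\mid(z,w)\in S\}$ and
$$\theta_S(z)=\frac{\mathcal H^{k}(S_z)}{\mathcal H^{k}(\partial\Phi(z))},\qquad k=k(z)=\dim\partial\Phi(z),$$
where $\mathcal H^k$ is Hausdorff measure and $\mathcal H^0$ counts points.

By (2.2), $S_z$ lies in a translate of $\partial\Phi(z)-\partial\Phi(z)$. John's ellipsoid theorem then gives $\theta_S\le(2N)^N$. The function $\theta_S$ is Borel: on the Borel set where $k(z)$ has a given value, choose orthonormal coordinates on the affine spaces involved in a Borel way and apply Fubini's theorem.

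**Lemma 2.3.** *There is $c_N$, depending only on $N$, such that for every Borel set $S\subset G(p,q)$ on which $z$ is bounded,*
$$\int_{\mathbb R^N}\#\{z\mid w\in S_z\}\,dw\ \le\ c_N\int\theta_S\,dM. \tag{2.3}$$

*Proof.* For $h>0$ put
$$\delta_z(y)=\Phi(z)+\Phi^*(y)-\langle y,z\rangle\ge0,\qquad C_h(z)=\{y\mid\delta_z(y)\le h\}.$$
Thus $C_h(z)$ is the approximate subdifferential $\partial_h\Phi(z)$. It is compact and convex, and it has interior points because $\Phi^*$ is finite. By John's theorem,
$$c+E\subset C_h(z)\subset c+NE$$
for a point $c$ and a centred ellipsoid $E=E_h(z)$. Put
$$B_h(z)=c+\tfrac12E,\qquad \Delta_h(z)=C_h(z)-C_h(z),\qquad T_h(z)=18N\Delta_h(z).$$
Then $\Delta_h(z)\subset2NE$ and $\operatorname{vol}T_h(z)\le(72N^2)^N\operatorname{vol}B_h(z)$.

*Step 1. If $B_h(z)$ and $B_h(z')$ meet, then*
$$|z-z'|\le3\sqrt h,\qquad S_{z'}-S_z\subset T_h(z). \tag{2.4}$$

Let $y$ be a common point and $\zeta=\nabla\Phi^*(y)$. We have
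$$h\ge\delta_z(y)=\Phi(z)-\Phi(\zeta)-\langle y,z-\zeta\rangle\ge\tfrac12|z-\zeta|^2, \tag{2.5}$$
and likewise for $z'$. This proves the first assertion.

If $u\in\frac12E_h(z')$, then $y\pm u\in C_h(z')$. Since $\delta_z-\delta_{z'}$ is affine,
$$\delta_z(y+u)+\delta_z(y-u)=\delta_{z'}(y+u)+\delta_{z'}(y-u)+2\delta_z(y)-2\delta_{z'}(y)\le4h.$$
Take $y_0\in\partial\Phi(z)$, so that $\delta_z(y_0)=0$. By convexity both points $\frac34y_0+\frac14(y\pm u)$ lie in $C_h(z)$. Hence $u/2\in\Delta_h(z)$, and so
$$\Delta_h(z')\subset8N\Delta_h(z).$$

Write $y=a+a'$ with $a\in\partial p(\zeta)$ and $a'\in\partial(\Phi-p)(\zeta)$. By (2.5), $p(z)-p(\zeta)-\langle a,z-\zeta\rangle\le h$, that is, $a\in\partial_hp(z)$. As $\partial_hp(z)+\partial(\Phi-p)(z)\subset C_h(z)$, we obtain $\partial p(z)-a\subset\Delta_h(z)$. The same holds for $z'$, with the same $a$. Therefore
$$\partial p(z')-\partial p(z)\subset(8N+1)\Delta_h(z).$$
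This inclusion and its analogue for $q$ give (2.4).

*Step 2.* Suppose that $S$ is compact, and let $A=\{z\mid S_z\ne\emptyset\}$. For $z\in A$ fix $w_z\in S_z$ and put
$$P_h(z)=(w_z+T_h(z))\cap\bigcup_{|z'-z|\le3\sqrt h}S_{z'}.$$
We claim that
$$\limsup_{h\downarrow0}\frac{\operatorname{vol}P_h(z)}{\operatorname{vol}T_h(z)}\le2^N\theta_S(z). \tag{2.6}$$

Let $V$ be the $k$-dimensional subspace parallel to $\partial\Phi(z)$, let $\Pi$ be the orthogonal projection onto $V$, and write $T=T_h(z)$. By the Brunn-Minkowski inequality, no section of the symmetric convex body $T$ parallel to $V^\perp$ has measure greater than $s=\mathcal H^{N-k}(T\cap V^\perp)$. Thus
$$\operatorname{vol}P_h(z)\le s\,\mathcal H^k(\Pi P_h(z)).$$
Also $T\supset\frac12(T\cap V)+\frac12(T\cap V^\perp)$, and $T\cap V$ contains a translate of $\partial\Phi(z)$. Thus
$$\operatorname{vol}T\ge2^{-N}s\,\mathcal H^k(\partial\Phi(z)).$$
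By compactness of $S$, any neighbourhood of $S_z$ contains $P_h(z)$ for small $h$. Hence $\limsup\mathcal H^k(\Pi P_h(z))\le\mathcal H^k(S_z)$, and (2.6) follows.

*Step 3.* Keep $S$ compact and suppose that $\theta_S<t$ on $A$. By (2.6), the sets
$$A_j=\{z\in A\mid \operatorname{vol}P_h(z)\le2^Nt\operatorname{vol}T_h(z)\text{ for all }h\le1/j\}$$
increase to $A$. For $h\le1/j$ choose a maximal set $Z\subset A_j$ whose ellipsoids $B_h(z)$ are pairwise disjoint. It is countable. By Step 1, the sets $P_h(z)$, $z\in Z$, cover all $S_{z'}$ with $z'\in A_j$. With $c_N=(144N^2)^N$ we get
$$\operatorname{vol}\bigcup_{z\in A_j}S_z\le c_Nt\sum_{z\in Z}\operatorname{vol}B_h(z)\le c_Nt\operatorname{vol}\bigcup_{z\in A}C_h(z).$$
The last union is compact and decreases to $\partial\Phi(A)$ as $h\downarrow0$. Outer measure is continuous along increasing sequences, so letting $h\downarrow0$ and then $j\to\infty$ gives
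$$\operatorname{vol}\pi(S)\le c_N\,t\,M(A). \tag{2.7}$$

*Step 4.* For a Borel set $S$, the projection $\pi(S)$ is measurable, and its measure is the supremum of $\operatorname{vol}\pi(S')$ over compact $S'\subset S$. This follows from the Jankov-von Neumann selection theorem and Lusin's theorem. So (2.7) yields
$$\operatorname{vol}\bigcup_{z\in A}S_z\le c_N\,(\sup\nolimits_A\theta_S)\,M(A)$$
for every bounded Borel set $A$.

Take a ball containing all $z$ with $S_z\neq\emptyset$. Choose successively finer finite Borel partitions of it such that the diameters of the pieces and the oscillations of $\theta_S$ on them tend to zero uniformly. Sum the last inequality over the pieces. The left side is the integral of a function that increases to the integrand in (2.3), and the right side tends to $c_N\int\theta_S\,dM$. □

**Remark 2.1.** Step 1 adapts the cap covering method of Ewald, Larman and Rogers [8]. Following Pavlica and Zajíček [15], Fu, Pokorný and Rataj [10] used that method to show that the graph of the Clarke subdifferential of a DC function has locally finite $N$-dimensional Minkowski content. Finiteness of almost all fibres, our first use of (2.3), is a consequence of estimates of that kind. The additional ingredient here is the weight $\theta_S$, which we use for Theorem 2.1(iii) and Theorem 3.2. For a single convex function, related results on faces are in [2], [13].

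To apply Lemma 2.3, write $z=(x,\lambda)$ and
$$F(z)=f(x)+\langle\lambda,g(x)\rangle,\qquad\Psi(z)=\varphi(x)+\tfrac12|\lambda|^2.$$
We consider the following system in $z$, with no sign condition on $\lambda$:
$$g(x)=b,\qquad L'(x,e)=0\quad\text{for all }e\in U(x). \tag{2.8}$$

**Lemma 2.4.** *Let $\Omega\subset\mathbb R^{n+m}$ be an open ball. For every large integer $R$ there is a finite convex function $p$ equal to $R\Psi+F$ on $\Omega$. Put $q=R\Psi$ and $\Phi=p+q+\Psi$. Then (2.2) holds, and for $z\in\Omega$:*

(i) *the subspace parallel to $\partial\Phi(z)$ is $U(x)^\perp\times\{0\}$;*

(ii) *$(z,w)\in G(p,q)$ implies (2.8), and each pair $(z,w)$ satisfying (2.8) belongs to $G(p,q)$ once $R$ is large enough;*

(iii) *if $g(x)=b$ and $L'(x,\cdot)\ge0$, then $(z,w)\in G(p,q)$.*

*Proof.* Let $[\,\cdot\,]$ denote the central second difference at $z$ with increment $(\xi,\nu)$. Then
$$[F]=[f]+\langle\lambda,[g]\rangle+\langle\nu,g(x+\xi)-g(x-\xi)\rangle.$$
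We have $|[f]|,|[g_i]|\le[\varphi]$ and $|\xi|^2\le[\varphi]$, and $g$ is Lipschitz on bounded sets. Hence $|[F]|\le R[\Psi]$ in $\Omega$ for large $R$. So $R\Psi\pm F$ are convex and Lipschitz on $\Omega$, and $p$ exists. Since $2R\Psi-p$ is convex on $\Omega$, the set $\partial p(z)$ lies in a translate of $2R\,\partial\Psi(z)$. This proves (i).

Both $p'(z,\cdot)$ and $q'(z,\cdot)$ are linear on $U(x)\times\mathbb R^m$. On this subspace every $w_0\in\partial p(z)-\partial q(z)$ therefore agrees with
$$F'(z,(r,\nu))=f'(x,r)+\langle\lambda,g'(x,r)\rangle+\langle\nu,g(x)\rangle,$$
and this is (2.8). If $w$ also satisfies (2.8), then $w-w_0\in U(x)^\perp\times\{0\}$. Hence $w-w_0\in t(\partial\Psi(z)-\partial\Psi(z))$ for all large integers $t$. Replacing $R$ by $R+t$ gives (ii).

In (iii) we have $F'(z,\cdot)\ge\langle w,\cdot\rangle$, so $w+\partial q(z)\subset\partial p(z)$. □

*Proof of Theorem 2.1.* There are finitely many possible active sets $I$, and a null set of pairs $(v,b_I)$ determines a null set of pairs $(v,b)$. We may thus fix $I$ and use Lemma 2.4 with $g_I$ in place of $g$.

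Let $\Omega$ run through an exhausting sequence of balls and $R$ through the large integers. Apply (2.3) to the part of $G(p,q)$ over $\Omega$. By Lemma 2.4(ii), system (2.8) has at most countably many solutions $(x,\lambda)$ for almost every $w$.

Let $x$ be a directional Kuhn-Tucker point with active set $I$ for such a $w$. By (2.1), the linear function $f_v'(x,\cdot)$ on $U(x)$ vanishes on the kernel of $g_I'(x,\cdot)$. The vectors $\lambda$ satisfying (2.8) thus form a nonempty affine space, whose dimension is the codimension of $g_I'(x,U(x))$ in $\mathbb R^I$. Being countable, it is a point. This proves the countability assertion and (i). Lemma 2.2 now supplies the unique constant multiplier.

If $\lambda_i=0$ for some $i\in I$, then $x$ occurs in a solution of (2.8) for $I\setminus\{i\}$, and $b_i=g_i(x)$. The parameters for which such an $x$ exists form a $\sigma$-compact set, by Lemma 2.4(ii). Almost every line parallel to the $b_i$-axis meets this set in a countable set, so it is null. This proves (ii).

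For (iii), let $S$ consist of the pairs $(z,w)$ with $z\in\Omega$, $g_I(x)=b_I$ and $L'(x,\cdot)\ge0$, for which $L'(x,r)=0$ for some $r\notin U(x)$. The last requirement means that
$$\min_{|r|=1}\max\{L'(x,r),\ 1/j-\varphi'(x,r)-\varphi'(x,-r)\}\le0$$
for some positive integer $j$. Directional derivatives are Borel in $x$ and continuous in $r$, so $S$ is Borel. It lies in $G(p,q)$ by Lemma 2.4(iii).

For fixed $z$, the vectors $v$ with $L'(x,\cdot)\ge0$ form a convex subset of an affine space parallel to $U(x)^\perp$. If $L'(x,r)=0$ with $r\notin U(x)$, then $v$ maximizes $\langle\cdot,r\rangle$ on that convex set, and this function is not constant on the affine space. So $v$ is a boundary point relative to that space. Consequently $S_z$ is $\mathcal H^{k(z)}$-null if $k(z)\ge1$, and it is empty if $k(z)=0$. Thus $\theta_S=0$, and (2.3) shows that $\pi(S)$ is null. □

Two further notions are compared in [4], for $m_0=m$. Given quasidifferentials of the data, a feasible $x$ is a *Kuhn-Tucker point* if
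$$0\in\underline\partial f_v(x)+\eta_0+\sum_{i\in I}\operatorname{cone}(\underline\partial g_i(x)+\eta_i) \tag{2.9}$$
for all $\eta_0\in\overline\partial f_v(x)$ and $\eta_i\in\overline\partial g_i(x)$. It is a *generalized Kuhn-Tucker point* if this holds with the sum of the cones replaced by its closure.

**Corollary 2.1.** *Let $m_0=m$. For almost every $w$ and every choice of quasidifferentials, the Kuhn-Tucker points, the generalized ones and the directional ones are all exactly the points with a constant multiplier.*

*Proof.* If $\lambda$ is a constant multiplier, the support function of $\underline\partial f_v(x)+\eta_0+\sum_{i\in I}\lambda_i(\underline\partial g_i(x)+\eta_i)$ majorizes $L'(x,\cdot)\ge0$. This gives (2.9), and hence its generalized form.

Assume the generalized form, and let $r$ satisfy the premise of (2.1). Choose each $\eta_i$ to minimize $\langle\cdot,r\rangle$. Then $\langle\cdot,r\rangle\le0$ on the closed sum of the cones, so $f_v'(x,r)\ge0$. Thus $x$ is a directional Kuhn-Tucker point, and Theorem 2.1 closes the cycle. □

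## 3. Necessary and sufficient conditions for optimality

3.1. **Necessary conditions.** For inequality constraints the next theorem comes from Clarke's observation [3] that almost all problems are calm. A short additional argument admits one equality.

**Theorem 3.1.** *Suppose that $m-m_0\le1$. For almost every $w$, each local minimizer of $(\mathrm P_w)$ is a directional Kuhn-Tucker point, and so has properties* (i)-(iii) *of Theorem 2.1.*

*Proof.* Fix a rational ball $X$, and let $\mu(w)$ be the minimum of $f_v$ over the feasible points in $X$. Put
$$d_b(\xi)=\max\{0,\ g_i(\xi)-b_i\ (i\le m_0)\}.$$
Let $\mu_\rho(w)$ be the minimum of $f_v+\rho d_b$ over the points of $X$ that satisfy the equality constraint, if there is one. Empty minima are $+\infty$. Both functions are lower semicontinuous.

Let $\mathbf 1$ have entries $1$ for $i\le m_0$ and $0$ otherwise. The function $t\mapsto\mu(v,b+t\mathbf 1)$ is nonincreasing and bounded below. If it is finite and differentiable at $0$, it is at least $\mu(w)-\rho t$ for some integer $\rho$ and all $t\ge0$. Then $\mu_\rho(w)=\mu(w)$. By Fubini's theorem, such a $\rho$ exists for almost every $w$ with $\mu(w)<\infty$.

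If there is an equality, we also discard the points $w$ at which, for some integer $\rho$, the function $\mu_\rho$ is finite and has an infinite one-sided derivative in $b_m$. An arbitrary real function has an infinite one-sided derivative only on a null set [17, Chapter IX, §4]. The discarded set is measurable, so it is null.

For a remaining $w$, suppose that $x\in\operatorname{int}X$ attains $\mu(w)$ and that $r$ violates (2.1). For some $c>0$ and all small $s>0$,
$$(f_v+\rho d_b)(x+sr)\le\mu_\rho(w)-cs.$$
Without an equality this is a contradiction. With one, it shows that $t(s)=g_m(x+sr)-b_m$ is nonzero for small $s>0$. By continuity, $t(s)$ takes all small values of one sign. As $t(s)=o(s)$, the function $\mu_\rho$ has an infinite one-sided derivative in $b_m$, which was excluded. There are countably many balls $X$, so the theorem follows. □

3.2. **Second-order conditions.** For $y\in\partial\varphi(x)$ put
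$$D(\xi)=\varphi(\xi)-\varphi(x)-\langle y,\xi-x\rangle\ \ge\ \tfrac12|\xi-x|^2 .$$

**Theorem 3.2.** *For almost every $w$, the following are equivalent at each directional Kuhn-Tucker point $x$ of $(\mathrm P_w)$, with constant multiplier $\lambda$:*

(a) *$x$ is a local minimizer;*

(b) *there are $\varepsilon>0$ and $y\in\partial\varphi(x)$ such that, for all $\xi$ near $x$,*
$$L(\xi)+\frac1{2\varepsilon}|g_I(\xi)-b_I|^2\ \ge\ f_v(x)+\varepsilon D(\xi); \tag{3.1}$$

(c) *statement* (b) *holds with $\frac12|\xi-x|^2$ in place of $D(\xi)$.*

The main step is the next lemma. Its proof is in the spirit of the method of sliding paraboloids; compare [9]. Fix an index set $I$ and write $g,b,\lambda$ for $g_I,b_I,\lambda_I$. Fix also a rational ball $X$ and a positive integer $\rho$. Let $W$ be the set of $w$ with $|v|<\rho$ for which $f_v+\rho|g-b|$ has a unique minimizer $x(w)$ on $X$, with $x(w)\in\operatorname{int}X$ and $g(x(w))=b$.

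**Lemma 3.1.** *For almost every $w\in W$ there are $\lambda$, $y$ and $\varepsilon$ such that (3.1) holds on $X$ with $x=x(w)$.*

*Proof.* Put $\gamma=\max_X\varphi-\min_X\varphi$ and $\beta=2\rho+\sqrt{2\gamma}$. Let $\Gamma_j$ be the set of $(z,w)=((x,\lambda),(v,b))$ such that
$$x\in X,\qquad|\lambda|\le\beta,\qquad|v|\le\rho,\qquad b=g(x),$$
and (3.1) holds on $X$ with $\varepsilon=1/j$ and some $y\in\partial\varphi(x)$. These sets are compact and increase with $j$.

Take $p,q,\Phi$ from Lemma 2.4, for a ball $\Omega$ containing all the points $z$ just described. Put
$$S_i=\Big\{(z,w)\in\bigcup_j\Gamma_j\ \Big|\ x\in\operatorname{int}X\Big\}\setminus\Gamma_i .$$
At an interior point, (3.1) implies $L'(x,\cdot)\ge0$. Hence $S_i\subset G(p,q)$. The Borel sets $S_i$ decrease to the empty set, so dominated convergence gives
$$\int\theta_{S_i}\,dM\longrightarrow0. \tag{3.2}$$

Let $y(x)$ be the element of least norm in $\partial\varphi(x)$, and put $\sigma(z)=(y(x),\lambda)\in\partial\Psi(z)$. The Borel set
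$$S_i^j=\{(z,\,w-\sigma(z)/j)\mid(z,w)\in S_i\}$$
lies in $G(p,q+\Psi/j)$. This pair satisfies (2.2) with the same $\Phi$, and the fibres of $S_i^j$ are translates of those of $S_i$. Lemma 2.3 therefore gives a bound independent of $j$:
$$\operatorname{vol}\pi(S_i^j)\le c_N\int\theta_{S_i}\,dM. \tag{3.3}$$

Now let $w=(v,b)\in W$. Choose a minimizer $x_j$ of
$$f_v-\frac1j\varphi+\frac j2|g-b|^2$$
on $X$, and put $\lambda_j=j(g(x_j)-b)$. Comparison with $x(w)$ yields
$$-\frac\rho j|\lambda_j|\le f_v(x_j)-f_v(x(w))\le\frac\gamma j-\frac{|\lambda_j|^2}{2j}.$$
Thus $|\lambda_j|\le\beta$, and $x_j\to x(w)$ by uniqueness of $x(w)$.

Put $z_j=(x_j,\lambda_j)$ and $w_j=(v_j,b_j)=w+\sigma(z_j)/j$. Then $w_j\to w$ and $b_j=g(x_j)$. Using
$$\frac j2|g(\xi)-b|^2=\frac j2|g(\xi)-b_j|^2+\langle\lambda_j,g(\xi)-b_j\rangle+\frac{|\lambda_j|^2}{2j},$$
we see that the minimality of $x_j$ is precisely (3.1) for $(z_j,w_j)$, with $\varepsilon=1/j$ and $y=y(x_j)$. So $(z_j,w_j)\in\Gamma_j$ and $x_j\in\operatorname{int}X$ for large $j$.

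If $w$ is outside the compact set $\pi(\Gamma_i)$, then so is $w_j$ for large $j$. Hence $(z_j,w_j)\in S_i$, and $w\in\pi(S_i^j)$, for all large $j$. By (3.3) and Fatou's lemma,
$$\operatorname{vol}\big(W\setminus\pi(\Gamma_i)\big)\le c_N\int\theta_{S_i}\,dM.$$
By (3.2), for almost every $w\in W$ there is a pair $(x,\lambda)$ with $((x,\lambda),w)$ in some $\Gamma_i$. Taking $\xi=x(w)$ in (3.1) gives $f_v(x)\le f_v(x(w))$. Since $g(x)=b$, uniqueness forces $x=x(w)$. □

*Proof of Theorem 3.2.* Discard the null sets of Theorem 2.1 and of Lemma 3.1, for all $I,X,\rho$. Discard also the parameters for which some function $f_v+\rho|g_I-b_I|$ has two minimizers on $X$. These form an $F_\sigma$ set. It is null because, for fixed $b$, the minimum value is concave in $v$ and is not differentiable at such parameters.

Assume (a). Lemma 2.2(i) and the local Lipschitz continuity of $f$ give $f_v+\rho|g_I-b_I|\ge f_v(x)$ near $x$, for some integer $\rho>|v|$. Hence $(v,b_I)\in W$, with $x$ as the minimizer, for a small rational ball $X$. Lemma 3.1 gives (3.1) for some vector $\lambda_I$. For this vector $L'(x,\cdot)\ge0$, so by nondegeneracy it is the constant multiplier. Thus (b) holds, and (b) plainly implies (c).

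To return to (a), recall that $\lambda_i>0$ for each active inequality. The function $t\mapsto\lambda_it+t^2/(2\varepsilon)$ increases on $[-\varepsilon\lambda_i,\infty)$, and this interval contains $g_i(\xi)-b_i$ for $\xi$ near $x$. So (b) provides a rational ball $X$ with $x\in\operatorname{int}X$ and an integer $j$ such that
$$f_v(\xi)+\langle\lambda,b'-b\rangle+j|b'-b|^2\ge f_v(x)+\frac{D(\xi)}j\qquad(\xi\in X,\ g(\xi)-b'\in K). \tag{3.4}$$
From (c) we get the same inequality with $\frac12|\xi-x|^2$ in place of $D(\xi)$. Taking $b'=b$ gives (a). □

**Remark 3.1.** For $C^2$ data, (3.1) makes the Hessian of $L$ positive definite on the kernel of the Jacobian of $g_I$. Theorems 2.1, 3.1 and 3.2 then give the conclusion of [19] quoted in the introduction.

The following examples show that Theorem 2.1 needs both perturbations, and that it does not extend to all locally Lipschitz quasidifferentiable programs.

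**Example 3.1.** Minimize $-2x-|x|-vx$ on $\mathbb R$ subject to $x\le0$. For every $v>-1$, the origin is the unique minimizer and a directional Kuhn-Tucker point. Since $L'(0,1)+L'(0,-1)=-2$, it has no constant multiplier. Perturbing $v$ alone is therefore insufficient.

**Example 3.2.** We use a construction of Whitney's type [20]. Given $0<\alpha<1$, choose an integer $s$ with $\alpha<(s-1)/(s+1)$, and put $d=2s+3$.

Start from the unit cube of $\mathbb R^d$. Divide each cube of generation $k-1$ into $2^{sd}$ equal cubes, and keep in each the concentric cube $Q$ of half the side. Generation $k$ then has side $2^{-(s+1)k}$. Label the children of every cube bijectively by
$$(a_Q,c_Q)\in\{0,\dots,2^{s-1}-1\}^d\times\{0,\dots,2^d-1\}.$$
Let $y_Q$ be the centre of $Q$. Let $\chi_Q$ be a rescaled copy of a fixed smooth cut-off function, equal to $1$ near $Q$ and supported inside the doubled cube. With $Q$ running through generation $k$ in the inner sums, put
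$$\omega(y)=\sum_{k\ge1}2^{-dk}\sum_Qc_Q\chi_Q(y),\qquad
\psi(y)=\sum_{k\ge1}2^{-(s-1)k}\sum_Q\chi_Q(y)\langle a_Q,y-y_Q\rangle .$$
The $k$th term of $\omega$ has $C^2$ norm $O(2^{-k})$. That of $\psi$ has $C^{1,\alpha}$ norm $O(2^{((s+1)\alpha-s+1)k})$. Hence $\omega\in C^2$ and $\psi\in C^{1,\alpha}$.

At the point $y$ determined by nested cubes with labels $(a_k,c_k)$,
$$\nabla\omega(y)=0,\qquad\omega(y)=\sum_k2^{-dk}c_k,\qquad\nabla\psi(y)=\sum_k2^{-(s-1)k}a_k .$$
So $(\nabla\psi,\omega)$ takes every value in $[0,1]^{d+1}$ at critical points of $\omega$.

For $x=(u,y)\in\mathbb R\times\mathbb R^d$ consider
$$f(x)=-2u-|u-\omega(y)|+\psi(y),\qquad g(x)=u\le b .$$
Let $v=(v_0,v_1)\in[0,1]\times[0,1]^d$ and $b\in[0,1]$. Choose $y$ as above with $\nabla\psi(y)=v_1$ and $\omega(y)=b$. At $x=(b,y)$,
$$f_v'(x,r)=-(2+v_0)r_0-|r_0|,$$
which is nonnegative for $r_0\le0$. Thus $x$ is a directional Kuhn-Tucker point. It has no constant multiplier, because $L'(x,r)+L'(x,-r)=-2|r_0|$.

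This happens on a whole cube of parameters, although the constraint is linear and $f$ is a DC function plus a $C^{1,\alpha}$ function. If $\psi$ is omitted, the problem is DC and the same failure occurs for $v=0$ and every $b\in[0,1]$. Perturbing $b$ alone is therefore insufficient as well.

## 4. Duality and sensitivity

4.1. **The augmented Lagrangian dual of $(\mathrm P_w)$.** The duality theorems of [4] use multiplier functions and invexity. For almost every perturbation of a coercive DC program with at most one equality, one can instead use a constant multiplier and the dual problem of Rockafellar [16]:
$$\max\ \Theta(\lambda,\rho)\quad\text{subject to}\quad\lambda\in\mathbb R^m,\ \rho>0, \tag{4.1}$$
where
$$\Theta(\lambda,\rho)=\inf\{f_v(\xi)+\langle\lambda,b'-b\rangle+\rho|b'-b|^2\mid g(\xi)-b'\in K\}.$$
The choice $b'=b$ gives weak duality. The passage from local to global exactness below is the standard one of [16].

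**Theorem 4.1.** *Suppose that $m-m_0\le1$ and that for each $v$ there is $\rho_0\ge0$ with*
$$f_v(\xi)+\rho_0\operatorname{dist}(g(\xi),K)^2\to\infty\quad\text{as }|\xi|\to\infty. \tag{4.2}$$
*For almost every $w$ for which $(\mathrm P_w)$ is feasible, it has a unique global minimizer $x$. Its constant multiplier $\lambda$ satisfies $\Theta(\lambda,\rho)=f_v(x)$ for all large $\rho$. In particular (4.1) has a solution and there is no duality gap.*

*Proof.* A minimizer exists by (4.2). For fixed $b$ the optimal value is a finite concave function of $v$, and the minimizer is unique wherever this function is differentiable. So it is unique for almost every $w$. By Theorems 3.1 and 3.2 we may assume (3.4).

Suppose that for arbitrarily large $\rho$ some pair $(\xi_\rho,b_\rho)$ gives a value below $f_v(x)$ in the definition of $\Theta(\lambda,\rho)$. Denote the function in (4.2) by $c$. Since $\operatorname{dist}(g(\xi_\rho),K)\le|b_\rho|$,
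$$c(\xi_\rho)+(\rho-2\rho_0)|b_\rho-b|^2-|\lambda|\,|b_\rho-b|\le f_v(x)+2\rho_0|b|^2 .$$
Hence $b_\rho\to b$ and $\xi_\rho$ is bounded. Each cluster point of $\xi_\rho$ is feasible and has value at most $f_v(x)$. So $\xi_\rho\to x$, which contradicts (3.4). □

4.2. **Dependence on the parameters.** The constant multiplier also has its usual meaning as a marginal value.

**Theorem 4.2.** *For almost every $w$, the following holds at each local minimizer $x$ of $(\mathrm P_w)$ that is a directional Kuhn-Tucker point, with constant multiplier $\lambda$. There are a closed ball $X$ with $x\in\operatorname{int}X$ and a matrix $J$ such that, for $w'=(v',b')$ near $w$, Problem $(\mathrm P_{w'})$ restricted to $X$ has solutions. Its value $\mu(w')$ and all its solutions $x'$ satisfy*
$$\mu(w')=f_v(x)-\langle v'-v,x\rangle-\langle\lambda,b'-b\rangle+O(|w'-w|^2), \tag{4.3}$$
$$x'=x+J(w'-w)+o(|w'-w|). \tag{4.4}$$

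*Proof.* Let $\ell(w')$ be the affine part of (4.3). Since $|v'-v|\,|\xi-x|\le j|v'-v|^2+D(\xi)/(2j)$, inequality (3.4) gives
$$f_{v'}(\xi)\ge\ell(w')-j|w'-w|^2+\frac{D(\xi)}{2j} \tag{4.5}$$
for all $w'$ and all $\xi\in X$ feasible for $(\mathrm P_{w'})$. We may take $j\ge\max\{|w|,|\lambda|\}$, and it suffices to treat one pair $(X,j)$.

Let $Y$ be the compact set of $w$ with $|w|\le j$ for which (4.5) holds with some feasible $x\in X$, some $|\lambda|\le j$ and some $y\in\partial\varphi(x)$. Let $\tilde\mu$ be the supremum of all the corresponding functions $\ell-j|\cdot-w|^2$. Then $\tilde\mu+j|\cdot|^2$ is finite and convex, and $\tilde\mu=\mu$ on $Y$. By the theorems of Lebesgue and Alexandrov, almost every $w\in Y$ is a density point of $Y$ at which $\tilde\mu$ has a second-order expansion. At such a point,
$$\tilde\mu(w')=\ell(w')+O(|w'-w|^2). \tag{4.6}$$

Let $x$ be as in the theorem for such a $w$, and let $t=|w'-w|>0$ be small. The set $Y$ fills more than half of the ball of radius $t$ about $w'$. Hence $w'$ is the midpoint of two points $w^\pm\in Y$ in that ball. Let $x^\pm$ be the corresponding solutions. By (4.5) and (4.6), $D(x^\pm)=O(t^2)$, and so $x^\pm-x=O(t)$. Their midpoint $\bar x$ satisfies
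$$\tfrac12\big(\varphi(x^+)+\varphi(x^-)\big)-\varphi(\bar x)\le\tfrac12\big(D(x^+)+D(x^-)\big)=O(t^2).$$
Since $\varphi$ is a control function, $f(\bar x)$ and $g(\bar x)$ differ by $O(t^2)$ from the averages of their values at $x^\pm$.

Apply Lemma 2.2(i) at $\xi=\bar x$ with $c=\frac12(g_I(x^+)+g_I(x^-))$. It gives $\xi'\in X$ within $O(t^2)$ of $\bar x$. This point is feasible for $(\mathrm P_{w'})$, the constraints outside $I$ holding by continuity. As $\langle v^+-v^-,x^+-x^-\rangle=O(t^2)$,
$$\mu(w')\le f_{v'}(\xi')=\tfrac12\big(\mu(w^+)+\mu(w^-)\big)+O(t^2)=\ell(w')+O(t^2).$$
Together with (4.5), this proves (4.3) and shows that all solutions satisfy $|x'-x|=O(t)$.

Consider the largest and the smallest $i$th coordinate of a solution as functions of $w'$, with value $0$ where there is no solution. Both are pointwise Lipschitz at $w$. By Stepanov's theorem, any function is differentiable at almost every point at which it is pointwise Lipschitz. After discarding another null set, both functions are differentiable at $w$. One majorizes the other and they agree at $w$, so their derivatives agree. This gives (4.4). □

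**Remark 4.1.** Theorems 2.1, 3.2 and 4.2 allow any number of equality constraints. With two or more equalities we do not assert that local minimizers are generically directional Kuhn-Tucker points.

**Remark 4.2.** Nondegeneracy need not hold at all feasible points: the constraint $\omega(y)\le b$ from Example 3.2 has a degenerate point for every $b\in[0,1]$. Nor can (4.4) be strengthened to Lipschitz dependence on a neighbourhood of $w$, as in the semialgebraic case. A convex counterexample in one variable is given in the introduction of [6].
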